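\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Sequential GVI under Arbitrary Priors]{Sequential Generalised Variational Inference is Consistent on the Entire Support of Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that one explicit divergence makes Generalised Variational Inference (GVI) with the negative log--likelihood consistent for every dominated model, every prior, and every density in the Hellinger support of that prior, provided that observations are processed one at a time. This follows from a contraction bound that holds for all sample sizes simultaneously, under arbitrary dependence and misspecification, with no Kullback--Leibler, testing or entropy condition. For i.i.d.\ data the rate is $n^{-1}$ in squared Hellinger distance under doubling priors, and in regular models the posterior is asymptotically normal with an efficient centre. Within a broad class of $f$--divergences we determine exactly which are universally consistent. The sequential form matters: a single prior defeats batch GVI for every divergence satisfying the data processing inequality and every sequence of learning rates.
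\end{abstract}
\maketitle

\section{Introduction}

Consider a model $\{P_\theta:\theta\in\Theta\}$, a prior $\Pi$, and data generated by $P_0$. The Bayes posterior can fail because (a) the prior charges every Hellinger neighbourhood of $P_0$ but no small Kullback--Leibler neighbourhood \cite{F63}, (b) the prior charges too many hypotheses that track the data \cite{BSW}, or (c) $P_0$ lies slightly outside the model \cite{BB}. Already on a countable sample space, the pairs $(\Pi,P_0)$ for which Bayes is consistent form a meagre set \cite{F65}.

Generalised Variational Inference \cite{KJD} replaces the Bayes posterior by a minimiser of
\begin{equation}\label{batch}
\nu\mapsto n\int L_n(\theta)\,\nu(d\theta)+\beta^{-1}D(\nu:\Pi),
\end{equation}
where $L_n$ is an empirical loss and $D$ a divergence. Mildner, Giampouras, and Damoulas \cite{MGD} ask when the choice of $D$ protects against priors that make Bayes inconsistent. They obtain rates for bounded $D$, whatever the prior, under a separation condition on $L_n$. That condition forces the empirical loss minimiser to converge at the same rate. It therefore fails in models where maximum likelihood overfits, which are the models in which a prior is most needed. Three questions remain. Is there a divergence that protects against such priors in every model? Which divergences do so? What does the protection cost?

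We show that no divergence satisfying the data processing inequality achieves this when \eqref{batch} is minimised once, over all measures, with the negative log--likelihood. The answer changes if it is minimised once per observation, with each posterior serving as the next prior. For a constant $K>1$ and an explicit divergence $D_K$, the resulting update is
\begin{equation}\label{rule}
Q_t(d\theta)=\frac{Kp_\theta(X_t)+m_t}{p_\theta(X_t)+Km_t}\;Q_{t-1}(d\theta),\qquad Q_0=\Pi,
\end{equation}
where the scalar $m_t$ makes $Q_t$ a probability measure. Bayes' rule is the limit $K\to\infty$. Our main result, Theorem~\ref{main}, shows that every finite $K$ removes (a), (b), and (c) together, for arbitrary data generating processes.

Classical results on consistency and rates combine Kullback--Leibler prior mass with tests \cite{Schwartz,GGV,GV}. Tempering removes the tests but keeps the prior mass condition \cite{WH,BPY}. Hellinger balls can replace Kullback--Leibler balls if likelihood ratios have uniformly bounded moments \cite{KZ}. For general dependent data, Mildner \cite{M26} gives a counterexample to the rate theorem of \cite{Shalizi} and proves rates under conditions on sieves, prior mass, and fluctuations of the loss.

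The closest work is on posteriors built from robust pairwise tests \cite{BB,Baraud,KA}. For independent data, Baraud \cite{Baraud} already obtains Hellinger concentration from prior mass alone, and robust point estimators are known for Markov chains \cite{Sart}. We take from this literature the idea of replacing a log--likelihood ratio by a bounded odd function of it \cite{Huber,BBS}. Those posteriors compare each hypothesis with its competitors on the whole sample. The rule \eqref{rule} compares it with one number, reads each observation once, and is a GVI update with the usual loss. Its guarantee covers arbitrary dependence and all sample sizes at once. Related recursions are Newton's algorithm \cite{Newton} and Soft--Bayes \cite{OLL}; Theorem~\ref{class} shows that their constant step versions are not universally consistent.

Section~\ref{prelim} fixes the setting. Section~\ref{results} states the contraction bound, the classification of divergences, and the impossibility result. Section~\ref{ext} gives sharp rates and efficiency, and Section~\ref{ex} gives examples. Proofs are in Section~\ref{proofs}, and Section~\ref{end} concludes.

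\section{Preliminaries}\label{prelim}

\subsection{Notation}
The observables $X_1,X_2,\dots$ take values in a $\sigma$--finite measure space $(\Xi,\mathcal X,\mu)$ and have joint law $P_0$, with expectation $\E$. The hypothesis space $(\Theta,\mathcal T)$ is any measurable space. For non--negative integrable functions we write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$. Unless stated otherwise, $c,C,C_1,\dots$ are positive constants that depend only on $K$.

\subsection{Assumptions}
There is one standing assumption.

\begin{assumption}
Given $X_1,\dots,X_{t-1}$, the observable $X_t$ has $\mu$--density $p_{0,t}$ under $P_0$ and $p_{\theta,t}$ under $P_\theta$. These densities are finite and jointly measurable in all their arguments.
\end{assumption}

We measure the error of a hypothesis and the quality of the prior by
\[
H_n(\theta)=\sum_{t=1}^nh^2(p_{0,t},p_{\theta,t}),\qquad R_n=-\log\int e^{-H_n(\theta)}\,\Pi(d\theta).
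\]
Both may be random. For every $r>0$,
\begin{equation}\label{mass}
R_n\le r-\log\Pi(H_n\le r).
\end{equation}
In the \emph{i.i.d.\ case}, $p_{0,t}=p_0$ and $p_{\theta,t}=p_\theta$ are fixed densities. We then put $h_\theta=h(p_0,p_\theta)$, so that $H_n(\theta)=nh_\theta^2$.

\subsection{Misspecification of the Model and the Prior}
We never require $P_0$ to belong to the model. In the i.i.d.\ case we say that $p_0$ is in the \emph{support} of $\Pi$ if $\Pi(h_\theta\le\varepsilon)>0$ for all $\varepsilon>0$. This is necessary for the consistency of any posterior that is absolutely continuous with respect to $\Pi$. It allows the Kullback--Leibler divergence from $p_0$ to be infinite $\Pi$--almost everywhere, which \cite{MGD} call severe prior misspecification.

\subsection{Sequential Generalised Variational Inference}
A \emph{link} is a continuous, strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(1)=1$. We write $g(\infty)$ for its limit. It defines the $f$--divergence
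\[
D_g(\nu:Q)=\int f\Bigl(\frac{d\nu}{dQ}\Bigr)dQ,\qquad f(u)=\int_1^u\log g^{-1}(s)\,ds,
\]
which is set to $+\infty$ unless $\nu\ll Q$ with density in $[g(0),g(\infty)]$. The link $r^\beta$ gives $\beta^{-1}D_{KL}$, so learning rates are included.

Starting from $Q_0=\Pi$, define
\begin{equation}\label{rec}
\begin{gathered}
m_t(x)=\inf\Bigl\{m>0:\int g\bigl(p_{\theta,t}(x)/m\bigr)\,Q_{t-1}(d\theta)\le1\Bigr\},\\
u_t(\theta,x)=g\bigl(p_{\theta,t}(x)/m_t(x)\bigr),\qquad Q_t(d\theta)=u_t(\theta,X_t)\,Q_{t-1}(d\theta).
\end{gathered}
\end{equation}
If $m_t(x)=0$, the multiplier $u_t$ is $g(\infty)$ where $p_{\theta,t}(x)>0$. Elsewhere it is the constant that makes $\int u_t\,dQ_{t-1}=1$, which lies in $[g(0),1]$. By dominated convergence, $Q_t$ is a probability measure whenever $g$ is bounded. The same holds for any link if the likelihoods at $X_t$ are bounded above and away from zero.

\begin{proposition}\label{var}
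Let $g$ be bounded and let $\log p_{\theta,t}(X_t)$ be $Q_{t-1}$--integrable. Then $Q_t$ is the unique minimiser, over all probability measures, of the GVI objective
\[
\nu\mapsto-\int\log p_{\theta,t}(X_t)\,\nu(d\theta)+D_g(\nu:Q_{t-1}).
\]
\end{proposition}

We use \eqref{rec} as the definition whether or not the loss is integrable. Except in Theorem~\ref{class}, the link is
\[
g_K(r)=\frac{Kr+1}{r+K},\qquad \kappa:=g_K'(1)=\frac{K-1}{K+1},
\]
which gives \eqref{rule}. Its divergence $D_K$ has generator
\[
f(u)=\frac{Ku-1}{K}\log\frac{Ku-1}{K-1}+(K-u)\log\frac{K-u}{K-1},\qquad K^{-1}\le u\le K.
\]
Each step is thus GVI with a divergence that is bounded on the family $\{\nu:K^{-1}\le d\nu/dQ_{t-1}\le K\}$.

\section{Main Results}\label{results}

Write $\bar p_t=\int p_{\theta,t}\,Q_{t-1}(d\theta)$ for the posterior predictive density.

\begin{theorem}\label{main}
For every model, prior, data generating process, and $x>0$, the following holds with $P_0$--probability at least $1-e^{-x}$, simultaneously for all $n$:
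\[
\log\int e^{cH_n(\theta)}\,Q_n(d\theta)+\sum_{t=1}^nh^2(p_{0,t},\bar p_t)\le C\,(R_n+1+x).
\]
\end{theorem}

By Markov's inequality, the posterior concentrates where $H_n$ is at most a multiple of $R_n+1+x$, with exponential tails. The bound is stable under misspecification: changing the conditional laws of $k$ observables changes each $H_n(\theta)$, and hence $R_n$, by at most $2k$ along any given path.

\begin{corollary}\label{cor}
In the i.i.d.\ case the following hold $P_0$--a.s.
\begin{enumerate}
\item If $p_0$ is in the support of $\Pi$, then $Q_n(h_\theta>\varepsilon)\to0$ exponentially fast for every $\varepsilon>0$.
\item If $\Pi(h_\theta\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$ for large $n$ and $n\varepsilon_n^2\to\infty$, then eventually $Q_n(h_\theta>C\varepsilon_n)\le e^{-n\varepsilon_n^2}$.
\end{enumerate}
Both conclusions persist if the recursion is started from $\alpha\Pi+(1-\alpha)\Pi'$, for any $\alpha\in(0,1]$ and any prior $\Pi'$.
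\end{corollary}

The last statement is false for Bayes, where mixing a consistent prior with one point mass can destroy consistency \cite{FD}. Here it yields rates that do not depend on the elicited prior. Suppose the model has Hellinger $\varepsilon_n$--nets of size at most $e^{n\varepsilon_n^2}$, with $n\varepsilon_n^2\ge\log n$, and let $\Pi$ mix the uniform measures on these nets with weights proportional to $n^{-2}$. Started from $(\Pi+\Pi')/2$, the posterior contracts at rate $\varepsilon_n$ at every point of the model, for every $\Pi'$. Likewise, in a separable model one fixed prior of full support gives consistency for all $\Pi'$.

We next identify the divergences for which consistency holds in this generality.

\begin{definition}
A link is \emph{universal} if, for every i.i.d.\ model, every prior, and every $p_0$ in its support, almost surely the recursion \eqref{rec} is well defined and $Q_n(h_\theta>\varepsilon)\to0$ for all $\varepsilon>0$.
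\end{definition}

\begin{theorem}\label{class}
A link $g$ is universal if and only if
\begin{enumerate}
\item[(i)] $g(0)>0$ and $g(\infty)<\infty$,
\end{enumerate}
and every random variable $Z\ge0$ with $EZ\le1$ that is not almost surely equal to $1$ satisfies
\begin{enumerate}
\item[(ii)] $E\,g(Z)<1$, and
\item[(iii)] $E\log g(1/Z)>0$.
\end{enumerate}
\end{theorem}

Condition (i) limits the influence of one observation. Condition (ii) makes a large family of wrong hypotheses lose mass even when its average is correct. Condition (iii) lets good hypotheses recover from a posterior that has settled in the wrong place.

Finally we turn to the batch objective. A divergence satisfies the \emph{data processing inequality} if $D(\nu T:\Pi T)\le D(\nu:\Pi)$ for every Markov kernel $T$ on $\Theta$. All $f$--divergences and R\'enyi divergences do, including $D_K$ and the total variation, Hellinger, and Le Cam divergences proposed in \cite{MGD}.

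\begin{theorem}\label{nogo}
There are a countable i.i.d.\ model, a prior $\Pi$, and a member $p_0$ of the model in the support of $\Pi$ with the following property. Let $L_n$ be the average negative log--likelihood. Almost surely, for all large $n$, for every $\beta>0$ and every divergence $D$ satisfying the data processing inequality, every minimiser $\nu$ of \eqref{batch} over all probability measures has $\nu(h_\theta>1/4)\ge1/2$.
\end{theorem}

In particular, $D$ and $\beta$ may depend on $n$ and on the data.

\section{A Finite Sample Bound and Efficiency}\label{ext}

\subsection{A Local Bound}
In parametric models $R_n$ is of order $\log n$. The next result removes this logarithm. In the i.i.d.\ case let
\[
R(\lambda)=-\log\int e^{-\lambda h_\theta^2}\,\Pi(d\theta),\qquad d_n=\sup_{0<\lambda\le n}\lambda R'(\lambda).
\]
Here $R'(\lambda)$ is the mean of $h_\theta^2$ under the measure proportional to $e^{-\lambda h_\theta^2}\Pi(d\theta)$, a localised prior in the sense of Catoni \cite{Catoni}.

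\begin{theorem}\label{local}
In the i.i.d.\ case, $\E\int h_\theta^2\,Q_n(d\theta)\le Cd_n/n$ for all $n$. In particular, suppose that for some density $p^\star$ and some $d\ge0$ the balls $B_r=\{\theta:h(p_\theta,p^\star)\le r\}$ satisfy $\Pi(B_{2r})\le2^d\,\Pi(B_r)$ for all $r>0$. Then
\[
\E\int h_\theta^2\,Q_n(d\theta)\le C\Bigl(h^2(p_0,p^\star)+\frac dn\Bigr).
\]
\end{theorem}

No smoothness of the model is needed.

\subsection{Asymptotic Normality}

\begin{theorem}\label{bvm}
In the i.i.d.\ case let $\Theta\subset\R^q$ and $p_0=p_{\theta_0}$ for an interior point $\theta_0$. Suppose that the model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and invertible Fisher information $I$, and that $\inf_{|\theta-\theta_0|>\delta}h_\theta>0$ for all $\delta>0$. Suppose that near $\theta_0$ the prior has a Lebesgue density, continuous and positive at $\theta_0$. Then, in probability,
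\[
\Bigl\|Q_n-\mathcal N\Bigl(\theta_0+\frac1n\sum_{t=1}^nI^{-1}\dot\ell(X_t),\ (\kappa nI)^{-1}\Bigr)\Bigr\|_{TV}\to0.
\]
\end{theorem}

The centre is efficient and does not depend on the order of the data. The only first order difference from Bayes is the known variance factor $1/\kappa$. It makes central credible sets conservative and can be taken arbitrarily close to one.

\section{Illustrative Examples}\label{ex}

\subsection{Dependent Data with Infinite Kullback--Leibler Divergence}
Let $X_t=\theta_0(X_{t-1})+\xi_t$, where $X_0$ is fixed and the $\xi_t$ are independent and uniform on $[0,1]$. Let $\Pi$ be any prior on continuous functions $\theta$. The conditional Kullback--Leibler divergence is infinite whenever $\theta(X_{t-1})\ne\theta_0(X_{t-1})$, whereas
\[
H_n(\theta)=2\sum_{t=1}^n\min\{1,|\theta-\theta_0|(X_{t-1})\}.
\]
If $\Pi(\|\theta-\theta_0\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n}$ and $n\varepsilon_n\to\infty$, then Theorem~\ref{main} and \eqref{mass} give $Q_n(H_n>Cn\varepsilon_n)\to0$ almost surely. The chain need not be stationary or recurrent.

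\subsection{The Location Problem of Diaconis and Freedman}
In \cite{DF} the law of the data is $F=\delta_\theta\star G$, where $\theta$ has a normal prior and $G$ a symmetrised Dirichlet prior with Cauchy base measure. The Bayes posterior for $\theta$ can be inconsistent. This example is treated in \cite{MGD} with the negative log--likelihood over all symmetric densities. That loss is unbounded below, and the prior lives on discrete laws, so we change the loss as well as the divergence.

Draw independent standard normal thresholds $T_t$ and record $(T_t,\one\{X_t\le T_t\})$. Every distribution function $F$ now has the density $F(s)^y(1-F(s))^{1-y}$ at $(s,y)$, relative to the normal law times counting measure. The Hellinger distance between these densities metrises weak convergence of $F$. By Corollary~\ref{cor}, $Q_n$ is weakly consistent at every point of the weak support of any prior. The prior of \cite{DF} has every symmetric law in its weak support, and the centre of symmetry is weakly continuous on symmetric laws. Hence the posterior for $\theta$ is consistent under every symmetric error distribution.

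\subsection{The Choice of Divergence}
Given (i), conditions (ii) and (iii) of Theorem~\ref{class} hold if, for some $s>0$,
\[
e^{s(1-1/r)}<g(r)<1+s(r-1)\qquad\text{for all }r\in[0,\infty]\setminus\{1\}.
\]
Every power posterior, $g(r)=r^\beta$, violates (i). The upper envelope $1+s(r-1)$ is the constant step recursion of \cite{Newton,OLL}, and violates (i) and (ii). Taking $Z\in\{0,b\}$ with mean one in (ii) gives $(g(b)-1)/(b-1)<1-g(0)$ for $b>1$. So no universal link can have slope one at $r=1$, as Bayes' rule does.

\section{Proofs}\label{proofs}

\subsection{A Single Update}

\begin{proof}[Proof of Proposition~\ref{var}]
Write $p=p_{\theta,t}(X_t)$. Since $p>0$ almost everywhere, $m=m_t(X_t)>0$. For $\nu=u\,Q_{t-1}$ the objective equals $\int\{f(u)-u\log(p/m)\}\,dQ_{t-1}-\log m$. As $f'=\log g^{-1}$ is strictly increasing, the integrand is uniquely minimised at $u=g(p/m)$, and this function integrates to one.
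\end{proof}

Now let $g=g_K$. Direct calculation gives $g(1/r)=1/g(r)$ and
\begin{equation}\label{tangent}
g(r)=1+\kappa(r-1)-\kappa\frac{(r-1)^2}{r+K}\le1+\kappa(r-1)-\frac\kappa K(\sqrt r-1)^2.
\end{equation}
Taking $r=p_{\theta,t}(x)/\bar p_t(x)$ and integrating against $Q_{t-1}$ shows that
\begin{equation}\label{sub}
m_t\le\bar p_t,\qquad\text{so}\qquad\int m_t\,d\mu\le1.
\end{equation}
(If $\bar p_t(x)=0$, then $m_t(x)=0$.) The function $\psi(z)=\log g(e^z)$ is odd and bounded, all its derivatives are bounded, and $\psi'(0)=\kappa$. We write $[z]=\min\{1,|z|\}$ and note that
\begin{equation}\label{logsqrt}
[\log r]\le3|\sqrt r-1|\qquad(r\ge0).
\end{equation}

\begin{lemma}\label{step}
Let $p_0,p$ be probability densities and let $m\ge0$ with $\int m\,d\mu\le1$. Put $v=g(m/p_0)$ and $u=g(p/m)$, where $u$ may take any value in $[K^{-1},K]$ when $p=m=0$. Let $h=h(p_0,p)$ and $e=h(p_0,m)$, and let $E_0$ denote expectation under $p_0$. Then
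\begin{align}
E_0\,v&\le1-c\bigl(e^2+1-\textstyle\int m\,d\mu\bigr),\label{a}\\
E_0\,uv&\le1-ch^2+Che,\label{b}\\
E_0\,(uv)^j&\le1+Ch^2+Che,\qquad j\in\{-1,2\}.\label{c}
\end{align}
\end{lemma}

\begin{proof}
Integrating \eqref{tangent} with $r=m/p_0$ gives
\[
E_0\,v\le1-\kappa\Bigl(1-\int m\,d\mu\Bigr)-\kappa\int_{p_0=0}m\,d\mu-\frac\kappa K\int_{p_0>0}(\sqrt m-\sqrt{p_0})^2d\mu,
\]
which implies \eqref{a} with $c=\kappa/K$.

Put $y=\log(p/p_0)$ and $z=\log(m/p_0)$. For $j\in\{-1,1,2\}$ we have $(uv)^j=\Phi(y,z)$, where $\Phi(y,z)=\exp\{j\psi(y-z)+j\psi(z)\}$. Since $\Phi(0,z)=1$ for all $z$,
\[
\Phi(y,z)-\Phi(y,0)=\Phi(y,z)-\Phi(y,0)-\Phi(0,z)+\Phi(0,0).
\]
The functions $\Phi$, $\partial_y\Phi$, $\partial_z\Phi$ and $\partial_y\partial_z\Phi$ are bounded. This double difference is therefore at most a constant times each of $1$, $|y|$, $|z|$ and $|yz|$ in absolute value, that is,
\begin{equation}\label{mixed}
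|(uv)^j-g(p/p_0)^j|\le C[y][z].
\end{equation}
This extends by continuity to the case where one of $p,m$ vanishes, and it is trivial when both do. By \eqref{logsqrt} and Cauchy--Schwarz, the right side has expectation at most $9Che$.

It remains to bound $E_0\,g(p/p_0)^j$. For $j=1$, use \eqref{a} with $m=p$. For $j\in\{-1,2\}$, we have $g(r)^j\le1+j\kappa(r-1)+C(\sqrt r-1)^2$. This holds near $r=1$ by Taylor's theorem, and elsewhere because $(\sqrt r-1)^2$ is then comparable to $1+r$. Finally, $|E_0(p/p_0)-1|=\int_{p_0=0}p\,d\mu\le h^2$.
\end{proof}

\subsection{Rate of Convergence}
Put $h_t(\theta)=h(p_{0,t},p_{\theta,t})$ and $e_t=h(p_{0,t},m_t)$. Both are determined by $X_1,\dots,X_{t-1}$. Define
\[
S_n=\sum_{t=1}^n\Bigl(e_t^2+1-\int m_t\,d\mu\Bigr),\quad V_n=\prod_{t=1}^ng\Bigl(\frac{m_t(X_t)}{p_{0,t}(X_t)}\Bigr),\quad\Lambda_n(\theta)=V_n\prod_{t=1}^nu_t(\theta,X_t).
\]
Then $Q_n(d\theta)=V_n^{-1}\Lambda_n(\theta)\Pi(d\theta)$ and $\int\Lambda_n\,d\Pi=V_n$. By \eqref{sub}, Lemma~\ref{step}, and $1+s\le\exp s$, the processes
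\begin{gather*}
M_n^0=V_n\exp(cS_n),\qquad M_n^+(\theta)=\Lambda_n\exp\Bigl(cH_n-C\sum_{t\le n}h_te_t\Bigr),\\
M_n^-(\theta)=\Lambda_n^{-1}\exp\Bigl(-CH_n-C\sum_{t\le n}h_te_t\Bigr)
\end{gather*}
are positive supermartingales started at one. So are $\bar M_n^\pm=\int M_n^\pm\,d\Pi$.

\begin{proof}[Proof of Theorem~\ref{main}]
By Young's inequality there is $C_1\ge2$ such that
\[
CH_n+C\sum_{t\le n}h_te_t\le C_1H_n+\tfrac c2S_n,\qquad C\sum_{t\le n}h_te_t\le\tfrac c2H_n+C_1S_n.
\]
Cauchy--Schwarz, the first of these bounds, and Jensen's inequality give
\begin{equation}\label{denom}
V_n\bar M_n^-\ge\Bigl(\int(\Lambda_nM_n^-)^{1/2}d\Pi\Bigr)^2\ge\exp\bigl(-\tfrac c2S_n-C_1R_n\bigr).
\end{equation}
Substituting $V_n=M_n^0\exp(-cS_n)$ yields
\begin{equation}\label{Sn}
\tfrac c2S_n\le C_1R_n+\log M_n^0+\log\bar M_n^-.
\end{equation}
The second bound from Young's inequality, together with \eqref{denom}, gives
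\[
\int\exp(\tfrac c2H_n)\,dQ_n\le V_n^{-1}\bar M_n^+\exp(C_1S_n)\le\bar M_n^+\bar M_n^-\exp\bigl\{(C_1+\tfrac c2)S_n+C_1R_n\bigr\}.
\]
By \eqref{sub} we have $h^2(m_t,\bar p_t)\le1-\int m_t\,d\mu$, so $\sum_{t\le n}h^2(p_{0,t},\bar p_t)\le2S_n$. By Ville's inequality, with probability at least $1-e^{-x}$ none of $M_n^0$, $\bar M_n^+$, $\bar M_n^-$ ever exceeds $3e^x$. The theorem follows from \eqref{Sn} after renaming constants.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Almost surely the bound of Theorem~\ref{main} holds for some finite $x$, and then $Q_n(h_\theta>\varepsilon)\le\exp\{C(R_n+1+x)-cn\varepsilon^2\}$ for all $n$ and $\varepsilon$. By \eqref{mass}, $R_n=o(n)$ in (1) and $R_n\le2n\varepsilon_n^2$ eventually in (2). Mixing increases $R_n$ by at most $\log(1/\alpha)$.
\end{proof}

\subsection{The Local Bound}

\begin{proof}[Proof of Theorem~\ref{local}]
Let $A_k=\sum_{t\le k}e_t$ and $Y_k=\E A_k^2/k$. We reduce the theorem to a bound on $Y_n$, which we then prove by restarting the recursion at intermediate times.

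\emph{Step 1: comparison with the localised prior.} Here $\sum_{t\le k}h_te_t=h_\theta A_k$. By Young's inequality there is $C_2\ge1$ with
\[
(M_k^-)^{-1}\exp\bigl(-C_2kh_\theta^2-C_2A_k^2/k\bigr)\le\Lambda_k\le M_k^+\exp\bigl(-\tfrac c2kh_\theta^2+C_2A_k^2/k\bigr).
\]
For a deterministic probability measure $\nu$, Jensen's inequality gives
\[
\E\log\int M_k^+\,d\nu\le0\le\E\log\int(M_k^-)^{-1}d\nu.
\]
Apply this with $\nu\propto e^{-\lambda h_\theta^2}\Pi$. For every $s\ge-ck/2$ we obtain
\begin{equation}\label{two}
-R(s+C_2k)-C_2Y_k\le\E\log\int e^{-sh_\theta^2}\Lambda_k\,d\Pi\le-R(s+ck/2)+C_2Y_k.
\end{equation}
Since $R$ is concave, $\lambda R'(\lambda)\le C_2d_n$ for $\lambda\le C_2n$. Hence
\begin{equation}\label{incr}
R(b)-R(a)\le C_2d_n\log(b/a),\qquad0<a\le b\le C_2n.
\end{equation}
Using \eqref{two} with $k=n$, once for $s=-cn/4$ and once for $s=0$,
\[
\frac{cn}4\,\E\int h_\theta^2\,dQ_n\le\E\log\int e^{cnh_\theta^2/4}dQ_n\le R(C_2n)-R(cn/4)+2C_2Y_n.
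\]
By \eqref{incr}, it suffices to prove
\begin{equation}\label{Y}
Y_n\le Cd_n.
\end{equation}

\emph{Step 2: restarting.} Let $0\le k<l\le n$. Conditionally on the first $k$ observables, apply \eqref{Sn} to the recursion started from $Q_k$. The logarithm of each supermartingale has non--positive mean, so
\begin{equation}\label{restart}
\E\sum_{k<t\le l}e_t^2\le-C\,\E\log\int e^{-(l-k)h_\theta^2}\,dQ_k.
\end{equation}
For $k=0$ and $l=1$ this gives $Y_1\le CR(1)$. As $h_\theta^2\le2$, we have $R(1)\le R'(0)\le\exp(2)R'(1)$, and so $Y_1\le Cd_n$. For $k\ge1$, \eqref{two} and \eqref{incr} bound the right side of \eqref{restart} by $C\{Y_k+d_n(1+\log(l/k))\}$.

For $j>k$ we have $A_j^2\le2A_k^2+2(A_j-A_k)^2$. Cauchy--Schwarz and Hardy's inequality therefore give, respectively,
\[
Y_l\le2Y_k+2\E\sum_{k<t\le l}e_t^2,\qquad\sum_{k<j\le l}\frac{Y_j}j\le2Y_k+8\E\sum_{k<t\le l}e_t^2.
\]
Consequently, for $1\le k<l\le n$,
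\begin{equation}\label{datko}
Y_l+\sum_{k<j\le l}\frac{Y_j}j\le C_3\bigl\{Y_k+d_n(1+\log(l/k))\bigr\}.
\end{equation}

\emph{Step 3: iteration.} We argue as for Datko's stability theorem \cite{Datko}. Fix an integer $B$ with $\log(B/2)\ge2C_3$, so that $\sum_{k<j\le Bk}1/j\ge2C_3$ for all $k\ge1$. If $Bk\le n$, then \eqref{datko} with $l=Bk$ provides some $j\in(k,Bk]$ with
\[
Y_j\le\tfrac12Y_k+\tfrac12d_n(1+\log B).
\]
Starting from $k=1$ and repeating, we reach an index $k$ with $k\le n<Bk$ and $Y_k\le Cd_n$. If $k<n$, apply \eqref{datko} once more with $l=n$. This proves \eqref{Y}.

\emph{Step 4: doubling priors.} Let $\delta=h(p_0,p^\star)$, and define $R^\star$ as $R$ with $p^\star$ in place of $p_0$. Since $\exp\{-R^\star(\lambda)\}=\int_0^\infty\Pi(B_{\sqrt{s/\lambda}})e^{-s}ds$, we have $R^\star(4\lambda)-R^\star(\lambda)\le d\log2$. Concavity and the triangle inequality give
\[
\tfrac34\lambda R'(\lambda)\le R(\lambda)-R(\lambda/4)\le R^\star(2\lambda)-R^\star(\lambda/8)+\tfrac94\lambda\delta^2.
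\]
Thus $d_n\le2d+3n\delta^2$.
\end{proof}

\subsection{Asymptotic Normality}

\begin{proof}[Proof of Theorem~\ref{bvm}]
In this proof constants may depend on the model and the prior. The assumptions give $h_\theta\asymp\min\{1,|\theta-\theta_0|\}$ and $\Pi(h_\theta\le r)\asymp\min\{1,r^q\}$. Hence $d_n$ is bounded and $R(n)=O(\log n)$. By Theorem~\ref{local}, the posterior second moment of $w=\sqrt n(\theta-\theta_0)$, truncated at $n$, has bounded expectation. By \eqref{Y}, and \eqref{restart} with $k=0$,
\begin{equation}\label{esum}
\E A_n=O(\sqrt n),\qquad\E\sum_{t\le n}e_t^2=O(\log n).
\end{equation}

Fix $w$, and put $\theta=\theta_0+w/\sqrt n$, $y=\log(p_\theta/p_0)$ and $z_t=\log(m_t/p_0)$. Then
\[
\log\Lambda_n(\theta)=\sum_{t\le n}\psi(y(X_t))+\sum_{t\le n}\Delta_t(X_t),\qquad\Delta_t=\psi(y-z_t)+\psi(z_t)-\psi(y).
\]
The term $\Delta_t$ is a double difference with mixed derivative $-\psi''(y-z_t)$, and $\psi''(0)=0$. The argument for \eqref{mixed} therefore improves to $|\Delta_t|\le C[y][z_t]([y]+[z_t])$.

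By differentiability in quadratic mean and \eqref{logsqrt}, $n[y]^2$ is uniformly integrable under $p_0$. So for every $\delta>0$ there is $B_\delta$ with
\[
\sqrt n\,\bigl\|[y]([y]+[z_t])\bigr\|_{L^2(p_0)}\le\delta+B_\delta(n^{-1/2}+e_t).
\]
Since $\|[z_t]\|_{L^2(p_0)}\le3e_t$, Cauchy--Schwarz and \eqref{esum} give
\[
\E\sum_{t\le n}|\Delta_t(X_t)|\le\frac C{\sqrt n}\,\E\sum_{t\le n}e_t\bigl\{\delta+B_\delta(n^{-1/2}+e_t)\bigr\}\le C\delta+o(1).
\]
Uniform integrability also gives $\max_t|y(X_t)|=o_P(1)$ and $\sum_ty(X_t)^2=O_P(1)$. As $\psi(y)=\kappa y+O(|y|^3)$, we conclude that $\log\Lambda_n=\kappa\sum_ty(X_t)+o_P(1)$. By local asymptotic normality \cite[Theorem 7.2]{vdV},
\[
\log\Lambda_n=\log\tilde\Lambda_n+o_P(1),\qquad\log\tilde\Lambda_n:=\kappa\Bigl(w^\top n^{-1/2}\sum_{t\le n}\dot\ell(X_t)-\tfrac12w^\top Iw\Bigr).
\]

Now fix a ball $W$ of values of $w$. By Fubini's theorem, for each $\delta>0$ the Lebesgue measure of $\{w\in W:|\Lambda_n-\tilde\Lambda_n|>\delta\}$ tends to zero in probability. By \eqref{c} with $j=2$, the variable $\Lambda_n^2\exp(-Cnh_\theta^2-Ch_\theta A_n)$ has mean at most one. With \eqref{esum} this gives $\int_W\Lambda_n^2\,dw=O_P(1)$, and the same bound holds for $\tilde\Lambda_n$. Cauchy--Schwarz now gives $\int_W|\Lambda_n-\tilde\Lambda_n|\,dw=o_P(1)$.

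The integral $\int_W\tilde\Lambda_n\,dw$ is bounded away from zero in probability, and the rescaled prior density is asymptotically constant on $W$. So the posterior and the stated normal law, both conditioned on $W$, merge in total variation. The expected mass that either gives to the complement of $W$ is eventually arbitrarily small when $W$ is large, which completes the proof.
\end{proof}

\subsection{Classification of Universal Links}

\begin{proof}[Proof of Theorem~\ref{class}, sufficiency]
Assume (i)--(iii). Applying (ii) to $p_\theta(x)/\bar p_t(x)$ under $Q_{t-1}$ gives \eqref{sub}. The laws on $[0,\infty)$ with mean at most one form a weakly compact set $\mathcal Z$. On it, $Eg(Z)$, $E\log g(1/Z)$ and $E\sqrt Z$ are continuous. The functions $g(e^z)$ and $\log g(e^z)$ are bounded and uniformly continuous.

Let $E_0$ integrate over a new observation with density $p_0$, and put $\Gamma_t=E_0\log g(p_0/m_t)$. By (iii), $\Gamma_t\ge0$. Given $\eta>0$, uniform continuity provides $\delta>0$ such that $E_0\log u_t(\theta,\cdot)\ge\Gamma_t-\eta$ on $U=\{h_\theta\le\delta\}$, whatever $m_t$ is. By Jensen's inequality,
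\[
0\ge\log Q_n(U)\ge\log\Pi(U)+\sum_{t\le n}\int\log u_t(\theta,X_t)\,\Pi(d\theta\mid U).
\]
The strong law for bounded martingale differences gives $\limsup_n n^{-1}\sum_{t\le n}\Gamma_t\le\eta$. Hence this average tends to zero almost surely.

Fix $\varepsilon>0$. If $h_\theta>\varepsilon$, then the law of $p_\theta/p_0$ lies in the compact set $\{E\sqrt Z\le1-\varepsilon^2/2\}\subset\mathcal Z$. By (ii), $E_0\,g(p_\theta/p_0)\le1-2\gamma$ for some $\gamma=\gamma(\varepsilon)>0$. By (iii) and compactness, a small value of $\Gamma_t$ forces $m_t/p_0$ to be close to $1$ in $p_0$--probability. So there is $\eta'>0$ such that $\Gamma_t<\eta'$ implies $E_0\,u_t(\theta,\cdot)\le1-\gamma$ for all $\theta$ with $h_\theta>\varepsilon$.

Put $\rho_t=1-\gamma$ if $\Gamma_t<\eta'$ and $\rho_t=g(\infty)$ otherwise. Then $Q_n(h_\theta>\varepsilon)/\prod_{t\le n}\rho_t$ is a non--negative supermartingale, hence almost surely bounded. All but $o(n)$ of the first $n$ factors equal $1-\gamma$, so $Q_n(h_\theta>\varepsilon)\to0$.
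\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}, necessity]
We construct three counterexamples.

\emph{Case 1: $g(\infty)=\infty$.} On $\{1,2,\dots\}$ let $p_0(k)=2^{-k}$. Let $p_*(1)=\frac14$ and $p_*(k)=\frac32 2^{-k}$ for $k\ge2$. For $j\ge1$ let $p_j(k)=2^{-k}$ if $2\le k\le j$ and $p_j(k)=\epsilon_k$ if $k>j$, with the remaining mass at $1$. For $k\ge2$ define recursively
\[
\rho_k=\max\Bigl\{4,\max_{2\le i<k}\epsilon_i^{-1}\Bigr\},\quad w_k=\tfrac12g(1/\rho_k)^{4^k},\quad\epsilon_k=\min\Bigl\{2^{-k},\frac{p_*(k)}{2g^{-1}(1/w_k)}\Bigr\}.
\]
Give $p_*$ prior mass at least $\frac12$. Give the $p_j$ positive masses $\pi_j$ with $g(\rho_k)^{4^k}\sum_{j\ge k}\pi_j\le w_k$ for all $k\ge2$. Since $p_j\to p_0$, the density $p_0$ is in the support.

Consider the event that the symbol $k$ appears by time $4^k$ and before any larger symbol. Its probability tends to $\frac12$. Until $k$ appears, every multiplier lies in $[g(1/\rho_k),g(\rho_k)]$. So just before it appears, $p_*$ has mass at least $w_k$, while $\{p_j:j\ge k\}$ has mass at most $w_k$. At that update $w_k\,g(p_*(k)/m)\le1$, whence $m\ge2\epsilon_k$. The atoms with $j<k$ are therefore multiplied by at most $g(\frac12)<1$. As $p_*$ has the largest multiplier, its new mass is at least $\frac12(1-g(\frac12))$. With probability at least $\frac12$ this happens for infinitely many $k$, so $g$ is not universal.

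\emph{Two reductions.} From now on $g$ is bounded. The multipliers $u,u'$ computed from two measures $Q,Q'$ at the same observation are pointwise ordered. Hence $\int|u-u'|\,dQ=|\int u'\,d(Q'-Q)|$, and in total variation norm
\begin{equation}\label{lip}
\|uQ-u'Q'\|\le2g(\infty)\|Q-Q'\|.
\end{equation}
We shall build priors in stages, mixing in new components at each stage. By \eqref{lip}, the later weights can be taken so small that they change the posteriors up to any given time by less than any given amount, for all data.

Next suppose that (i) holds and that (ii) or (iii) fails for some $Z$. If $EZ<1$, then replacing $Z$ by $Z+1-EZ$ makes the failure strict, so we may assume $EZ=1$. Every law with mean one is a mixture of laws with mean one on at most two points. The condition therefore fails for some $Z$ with
\[
P(Z=a)=w,\qquad P(Z=b)=1-w,\qquad0\le a<1<b,\qquad EZ=1.
\]
In the remaining cases $\Xi=[0,2]$ and $p_0=\one_{[0,1]}$.

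\emph{Case 2: $g(0)=0$, or (i) holds and (iii) fails.} If $g(0)=0$, take any $Z$ of the above form. Let $p_*=b\one_{[0,1-w]}+a\one_{(1-w,1]}$ and $p_j=\one_{[1/j,1+1/j]}$ for $j>1/(1-w)$. Then $p_j\to p_0$, and in both situations $E_0\log g(p_j/p_*)<0$, possibly $-\infty$.

Fix a finite set $J$ of indices, and consider priors on $\{p_*\}\cup\{p_j:j\in J\}$. Choose $\gamma>0$ with $E_0\log g((1+\gamma)p_j/p_*)<0$ for all $j\in J$. While the mass of $p_*$ exceeds $1/g(1+\gamma)$, we have $m_t\ge p_*/(1+\gamma)$, so the multiplier of $p_j$ is at most $g((1+\gamma)p_j/p_*)$. By the strong law, the running products of these bounds tend to zero and have finite suprema. It follows that
\[
\varphi(\Pi):=P_0\bigl(Q_n\{p_*\}\to1\bigr)\to1\qquad\text{as }\Pi\{p_*\}\to1.
\]
By \eqref{lip} and the Markov property at a large fixed time, $\varphi$ is then lower semi--continuous on these priors.

Starting from the point mass at $p_*$, we can thus mix in the $p_j$ one at a time while keeping $\varphi>\frac12$. At stage $k$ choose $n_k\ge k$ with $P_0(Q_{n_k}\{p_*\}>\frac34)>\frac12$. If the later weights are small enough, the limiting prior satisfies $P_0(Q_{n_k}\{p_*\}>\frac12)>\frac12$ for all $k$. It has $p_0$ in its support, so $g$ is not universal.

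\emph{Case 3: (i) holds and (ii) fails.} We adapt the idea of the counterexample in \cite{BSW}. Call $p_j=(1-1/j)\one_{[0,1]}+j^{-1}\one_{(1,2]}$, $j\ge2$, the \emph{near atoms}. A \emph{cloud} is the following random density. Split $[0,1]$ into $N$ equal cells, view each as a circle, and choose in each an independent uniformly placed arc of relative length $w$. The density is $a$ on the arcs and $b$ on the rest of $[0,1]$. All such densities are at the same positive distance from $p_0$.

As long as the observations fall in distinct cells, the likelihood of the next one has the law of $Z$ under the posterior restricted to the cloud. The mass of the cloud is then multiplied by $G(1/m)$, where $m=m_t(X_t)$ and $G(r)=Eg(rZ)$, with the convention following \eqref{rec} if $m=0$. An \emph{ideal cloud} is a component that is updated in this way forever. Note that $G$ is strictly increasing and $G(1)\ge1$.

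We claim that there is $\eta>0$ with the following property. If a prior charges near atoms $p_2,\dots,p_J$, finitely many clouds, and one ideal cloud, then almost surely the mass outside the near atoms exceeds $\eta$ infinitely often.

By the strict Jensen inequality and compactness, there is $\gamma\in(0,1)$ such that
\begin{equation}\label{gap}
E\log g\bigl((1+\gamma)\bar Z/m\bigr)\le\log G\bigl((1-\gamma)/m\bigr)-\gamma
\end{equation}
for all $m\in[\frac12,1]$ and all $\bar Z\in\{a,b\}$ with $P(\bar Z=a)\ge w-\gamma$. Let $\bar m_t\in[\frac12,1]$ be the normaliser computed from $Q_{t-1}$ conditioned on the near atoms. It does not depend on $X_t\in[0,1]$. Since $g$ is bounded and strictly increasing, there is $\eta\in(0,1)$, independent of the prior, such that
\[
(1-\gamma)/\bar m_t\le1/m_t(X_t)\le(1+\gamma)/\bar m_t
\]
whenever the near atoms have mass at least $1-\eta$.

Work on the event that they have this much mass from some time on. Each density in the finitely many actual clouds is bounded above by one of finitely many $\{a,b\}$--valued functions that equal $a$ on a set of measure at least $w-\gamma$. By \eqref{gap} and the martingale strong law, the mass of the actual clouds, divided by that of the ideal cloud, tends to zero.

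Put $\tau=1-1/(2J)$. If $m_t(X_t)\le\tau$, the ideal cloud is multiplied by at least $G(1/\tau)>1$. Otherwise each near atom is multiplied by at most $g((1-1/J)/\tau)<1$. The near atoms then lose a fixed amount of mass, all but $o(1)$ of which goes to the ideal cloud. So eventually the mass of the ideal cloud grows by a fixed factor at every step. This is impossible, and the claim follows.

To construct the prior, start from $p_2$ and $n_0=0$. At stage $k\ge1$, mix in $p_{k+2}$ and an ideal cloud with small weights. By the claim there is $n_k$ such that, with probability above $\frac34$, the mass outside the near atoms exceeds $\eta$ at some time in $(n_{k-1},n_k]$. Replace the ideal cloud by a cloud with $N$ so large that the first $n_k$ observations fall in distinct cells with probability above $\frac34$. If the later weights are small enough, then under the limiting prior the clouds have mass above $\eta/2$ at some time in $(n_{k-1},n_k]$ with probability at least $\frac12$, for every $k$. As $p_0$ is in the support, $g$ is not universal.
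\end{proof}

\subsection{Failure of Batch Updating}

\begin{proof}[Proof of Theorem~\ref{nogo}]
Let $p_0$ be uniform on $[0,1]$. The \emph{near} hypotheses are $p_0$, with prior mass $\pi_0=0$, and $p_j$ for $j\ge21$, with mass $\pi_j=e^{-j^3}$. Here $p_j$ equals $e^{-10j}$ on $[0,1/j]$ and is constant elsewhere. Thus $p_0$ is in the support.

The \emph{far} hypotheses of level $k\ge1$ are the densities $\frac12+\one_A$, where $A$ is a union of half of the $2^k$ dyadic cells of length $2^{-k}$. They satisfy $h_\theta>\frac14$. Level $k$ receives the proportion $2^{-k}$ of the remaining prior mass, spread uniformly.

Write $\ell=-L_n$. Always $-10j\le\ell(p_j)\le\frac1{20}$. Fix a hypothesis $v$ of level one, so that $\Pi\{v\}\ge\frac18$ and $\ell(v)\ge-\log2$. At the level with $2n\le2^k<4n$ there is a hypothesis $v_n$ whose set $A$ contains all the data. It has $\ell(v_n)=\log\frac32$ and $\Pi\{v_n\}\ge2^{-7n}$. By the Chernoff bound and Borel--Cantelli, almost surely for large $n$ each interval $[0,1/j]$ with $j\le\sqrt n$ contains at least $n/(2j)$ observations. Then $\ell(p_j)\le-4$ for $21\le j\le\sqrt n$.

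Put $\sigma(j)=v$ for $21\le j\le\sqrt n$, and $\sigma(j)=v_n$ for the other near hypotheses, including $j=0$. In all cases $\ell(\sigma(j))-\ell(p_j)\ge\frac13$, and for $j\ge21$ this difference is at most $11j$. For large $n$,
\[
s_n:=\sum_{j\ge21}\frac{11j\,\pi_j}{\Pi\{\sigma(j)\}}\le88\sum_{j\ge21}je^{-j^3}+11\cdot2^{7n}\sum_{j>\sqrt n}je^{-j^3}\le\frac16.
\]
Let the kernel $T$ send $p_j$ to $\sigma(j)$, send $\sigma(j)$ to $p_j$ with probability $\pi_j/\Pi\{\sigma(j)\}$, and otherwise stay put. Then $\Pi T=\Pi$, so $D(\nu T:\Pi)\le D(\nu:\Pi)$.

The objective \eqref{batch} is finite at $\Pi$, hence at any minimiser $\nu$. Comparing $\nu$ with $\nu T$ gives
\[
0\ge\int\ell\,d(\nu T)-\int\ell\,d\nu\ge\tfrac13\,\nu(\text{near hypotheses})-s_n.
\]
So $\nu$ gives mass at most $\frac12$ to the near hypotheses.
\end{proof}

\section{Concluding Remarks}\label{end}

Changing the divergence, while keeping the log--likelihood, is enough to make a posterior consistent on the whole Hellinger support of its prior. It succeeds when the divergence limits the effect of each observation separately, and Theorem~\ref{class} says exactly how this must be done. The costs are a dependence on the order of the data and a variance factor $1/\kappa$. In regular models the first vanishes asymptotically and the second can be made arbitrarily close to one.

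The recursion also suits federated inference \cite{Fed} in which clients pass on the current posterior in turn. Theorem~\ref{main} needs no homogeneity between clients, and a client that runs the update on $k$ corrupted observations adds $O(k)$ to the bound.

Our results concern the exact recursion \eqref{rec}. It remains open whether they survive projection onto a parametric variational family after each step, and whether Theorem~\ref{local} extends to dependent data.

\end{document}
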